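\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title[A first-order optimal oracle inequality]{A first-order optimal oracle
inequality for estimating densities and Poisson intensities with histogram models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to first order and in the worst case over families of partitions, the
best oracle inequality in Hellinger loss for a density or a Poisson intensity. Consider
countably many finite partitions $m$ with weights such that $\sum_me^{-\Delta_m}\le1$,
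and let $b$ be the squared distance from the target to the step functions on $m$. We
build an estimator, which aggregates rather than selects, whose risk is at most
$(1+\eps)(b+\mu)+C_\eps|m|$ for every $m$, where $\mu\ge b$ solves
$\mu-b-b\log(\mu/b)=\Delta_m$. We also bound every quantile of the loss. For each
positive value of $b/\Delta_m$, both bounds are asymptotically minimax on suitable
large families of partitions into at most four intervals. As a consequence, a risk bound
$Ab+B\Delta_m+C|m|$ can be guaranteed for all families if $B>1$ and
$A>1+B\log(B/(B-1))$, and cannot if $B\le1$ or if $A$ lies below this curve. When the
models are replaced by finitely many fixed functions, an explicit recursion reaches the
curve itself with no remainder. This last result, and its optimality, extend to counting
processes with a multiplicative intensity.
\end{abstract}
\maketitle

\section{Introduction}
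Our goal is to find out how far the oracle inequalities of Baraud and Birg\'e (2009) can
be improved when any estimator is allowed. We consider three problems, in each of which
a nonnegative function $s$ has to be estimated from a random measure $N$ and a reference
measure $M$ on a set $\X$.

\noindent{\bf Problem D: Density estimation}. The data are i.i.d.\ variables
$X_1,\ldots,X_n$ with density $s$ with respect to a $\sigma$-finite measure $\lambda$.
We put $N=\sum_j\delta_{X_j}$ and $M=n\lambda$.

\noindent{\bf Problem P: Poisson processes}. The measure $M$ is deterministic and
$\sigma$-finite, and $N$ is a Poisson process with finite mean measure $s\,dM$. A finite
$\X$ gives a vector of independent Poisson variables.

\noindent{\bf Problem C: Counting processes}. The set $\X$ is an interval of $\R_+$ on
which $s$ is Lebesgue integrable. We observe a bounded predictable process $Y\ge0$ and
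a counting process $N$ with compensator $s\,dM$, where $dM=Y(x)\,dx$. Hazard rates under
independent censoring and transition intensities of Markov processes are of this type,
see Andersen {\it et al.}\ (1993).

The loss is always
\[
H^2(s,t)=\int_\X\big(\sqrt s-\sqrt t\big)^2dM,
\]
so that it includes a factor $n$ in Problem~D. Take a family $\M$ of finite partitions
of $\X$, let $S_m$ be the set of nonnegative step functions on $m$, and choose weights
with
\begin{equation}\label{kraft}
\sum_{m\in\M}e^{-\Delta_m}\le1 .
\end{equation}
For Problems~D and~P, Baraud and Birg\'e select a histogram $\tilde s$ such that
\begin{equation}\label{linear}
\E_s\big[H^2(s,\tilde s)\big]\le\inf_{m\in\M}\big\{AH^2(s,S_m)+B\Delta_m+C|m|\big\}
\quad\mbox{for all }s.
\end{equation}
They work under their Assumption~{\bf H}: the common refinement of two partitions $m,m'$
of the family has at most $\delta(|m|+|m'|)$ cells. In Problem~P their constants are
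$A=390$ and $B=2340$, and $C$ exceeds $1170\,\delta$. The constant $A$ measures the
robustness of the method, and $B$ the cost of searching the family.

We show that the best bound is not linear in the bias and the weight. It is an explicit
concave function $\Psi(b,\Delta,z)$ of the bias $b=H^2(s,S_m)$, the weight $\Delta$ and
the confidence parameter $z$, the value $z=0$ corresponding to the risk. In Problems~D
and~P, a single estimator achieves $(1+\eps)\Psi+C_\eps|m|$ for all $s$, $m$ and $z$,
without Assumption~{\bf H} (Theorem~\ref{upper}). Conversely, for any prescribed ratios
$b/\Delta>0$ and $z/\Delta\ge0$, there are families satisfying Assumption~{\bf H} on
which no estimator achieves $(1-\eps)\Psi$ (Theorem~\ref{lower}). The best linear bounds
are the tangents to $\Psi(\cdot,\cdot,0)$, and the possible pairs $(A,B)$ in
\eqref{linear} are delimited by the curve
\begin{equation}\label{curve}
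A=1+B\log\frac B{B-1},\qquad B>1 .
\end{equation}
The third constant need not be large: $(A,B,C)=(3,3,9)$ is possible in Problem~P.

These results have three limitations. Our estimators are not chosen among the
histograms. For partitions, we do not decide whether the points of the curve
\eqref{curve} themselves are attainable. For Problem~C we only treat finite families of
fixed functions.

Hellinger oracle inequalities that need no assumption on $s$ are usually derived from
robust tests. This is the case for the T-estimators of Birg\'e (2006, 2007), which
already dispense with Assumption~{\bf H}, for the selection rule of Baraud (2011), and
for the $\rho$-estimators of Baraud, Birg\'e and Sart (2017), Baraud and Birg\'e (2018)
and Sart (2021). These methods apply to far more general models than ours, with
constants that are large or unspecified. The progressive mixtures of Barron (1987), Yang
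(2000) and Catoni (2004) have $B=1$, but their bias term is a Kullback--Leibler
divergence, which can be infinite when the Hellinger bias is arbitrarily small. On the
side of lower bounds, Lecu\'e (2006) studies the order of magnitude of the remainder for
fixed candidates. Bousquet, Kane and Moran (2019) find the best leading constant for the
total variation distance. Modak, Balakrishnan and Suresh (2025) bound from below the
factor needed to decide which of two distributions is closer to the truth in Hellinger
distance. None of these works determines how the bias, the weight and the confidence
level must be combined.

Several of our tools are borrowed. We average sequential forecasts, as progressive
mixtures do. Each forecast is chosen so that a pool of gamblers cannot increase its
capital. This is the defensive forecasting of Vovk, Takemura and Shafer (2005), and
letting each gambler have its own criterion comes from Chernov and Vovk (2009). Our
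explicit recursion is the Soft-Bayes algorithm, which Orseau, Lattimore and Legg (2017)
analyzed for the logarithmic loss. With decreasing steps it goes back to Smith and Makov
(1978) and Newton (2002). Finally, our lower bound hides some mass on a random set by a
birthday argument, a device also used by Bousquet, Kane and Moran.

Section~\ref{S2} describes the estimators and the function $\Psi$. Families of
partitions are treated in Section~\ref{S3}, fixed candidates and counting processes in
Section~\ref{S4}. Section~\ref{S5} contains the exponential inequality behind
Theorem~\ref{upper}, and Section~\ref{S6} the remaining proofs. We write $|m|$ for the
number of cells of $m$, $x\wedge y$ for $\min\{x,y\}$, and
\[
K(x,y)=x\log(x/y)-x+y
\]
for the Kullback--Leibler divergence between Poisson laws with means $x$ and $y$. An
estimator is any nonnegative, jointly measurable function of the data and of $x\in\X$.

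\section{Presentation of the method}\label{S2}
\subsection{A sequential framework}
We attach a time $u$ to each point of $N$. This produces a marked point process $\bN$ on
$\R_+\times\X$ whose compensator has the form $s(x)\,\bM(du,dx)$, with
$\bM(du,dx)=M_u(dx)\,du$. A {\em forecast} is a nonnegative predictable function
$q_u(x)$, and each forecast defines an estimator $\tilde s$ as follows. The symbol
$\overline\E$ denotes integration over the artificial times, the data being fixed.
\begin{itemize}
\item In Problem~D, the time of $X_j$ is the $j$th arrival $T_j$ of an independent
standard Poisson process. Then $M_u=\ind_{\{u\le T_n\}}\lambda$, and we set
$\tilde s=n^{-1}\overline\E\int_0^{T_n}q_u\,du$.
\item In Problem~P, the times are independent and uniform on $[0,1]$. Then
$M_u=\ind_{\{u\le1\}}M$, and we set $\tilde s=\overline\E\int_0^1q_u\,du$.
\item In Problem~C, each point is its own time. Then $M_u=Y(u)\delta_u$ for $u\in\X$,
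and we set $\tilde s(x)=q_x(x)$.
\end{itemize}
In all three cases $\overline\E[\bM(\R_+\times\cdot)]=M$. Since
$y\mapsto(\sqrt s-\sqrt y)^2$ is convex, Jensen's inequality gives, for integrable $t$
and $A>0$,
\begin{equation}\label{batch}
H^2(s,\tilde s)-AH^2(s,t)\le\overline\E\int
\Big[\big(\sqrt s-\sqrt q\big)^2-A\big(\sqrt s-\sqrt t\big)^2\Big]d\bM .
\end{equation}
Here and below, ``integrable'' refers to $M$ in Problems~D and~P, and to the Lebesgue
measure in Problem~C.

We shall use two standard properties of compensators (Br\'emaud, 1981, Chapter~VIII). If
$g$ is predictable and bounded from below, then
\begin{equation}\label{comp}
\E_s\int g\,d\bN=\E_s\int gs\,d\bM .
\end{equation}
If $h$ is predictable and bounded away from $0$ and $\infty$, then
\begin{equation}\label{expo}
\E_s\exp\Big[\int\log h\,d\bN-\int(h-1)s\,d\bM\Big]\le1 .
\end{equation}

\subsection{The function $\Psi$}
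For $B>1$ and $\theta\ge1$, let
\[
c_B=B\log\frac B{B-1}>1,\qquad A(B,\theta)=1+\theta\big(e^{c_B/\theta}-1\big).
\]
As $\theta\to\infty$, $A(B,\theta)$ decreases to $1+c_B$, the value in \eqref{curve}.
For $b,\Delta,z\ge0$ we define
\[
\Psi(b,\Delta,z)=\inf_{B>1,\ \theta>1}\big\{A(B,\theta)\,b+B\Delta+\theta z\big\}.
\]
\begin{lem}\label{dual}
The function $\Psi$ is continuous, nondecreasing and positively homogeneous on $\R_+^3$,
and $\Psi(b,\Delta,z)\ge2b+\Delta+z$. If $b,\Delta>0$ and $z\ge0$, then
$\Psi(b,\Delta,z)$ is the supremum of $b+\mu+\zeta$ over all $\mu,\nu>0$ and
$\zeta\ge0$ such that
\begin{equation}\label{constraints}
K(\nu,\mu)\le\Delta\qquad\mbox{and}\qquad K(\nu,b)+\zeta\le z .
\end{equation}
\end{lem}
In particular $\Psi(b,\Delta,0)=b+\mu$, where $\mu\ge b$ solves $K(b,\mu)=\Delta$. Hence
\[
\Psi(b,\Delta,0)=
\begin{cases}
2b+\sqrt{2b\Delta}+O(\Delta)&\mbox{if }\Delta\le b,\\
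\Delta+b\log(\Delta/b)+O(b)&\mbox{if }b\le\Delta .
\end{cases}
\]

\subsection{The aggregation procedure}\label{S23}
Let $t_1,\ldots,t_L$ be nonnegative integrable functions, with weights satisfying
$\sum_ie^{-\Delta_i}\le1$. A {\em rule} associates with each $w\in(0,\infty)^L$ a
function $q\ge0$ and functions $r_1,\ldots,r_L>0$ on $\X$ such that
\begin{equation}\label{balance}
\sum_iw_i\big(r_i(x)-1\big)\le0,\quad\mbox{with equality when }q(x)>0 .
\end{equation}
We start from $w_i(0)=e^{-\Delta_i}/\sum_ke^{-\Delta_k}$, compute $q$ and the $r_i$ at
time $u$ from $w(u-)$, and let
\begin{equation}\label{capital}
w_i(u)=w_i(0)\exp\Big[\int_{[0,u]\times\X}\log r_i\,d\bN
-\int_{[0,u]\times\X}(r_i-1)q\,d\bM\Big].
\end{equation}
By \eqref{balance}, $\sum_iw_i(u)$ is constant between the points of $\bN$ and does not
increase at these points. Thus $w_i\le1$ at all times, and
\begin{equation}\label{growth}
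\int\log r_i\,d\bN-\int(r_i-1)q\,d\bM\le\Delta_i\qquad\mbox{for }1\le i\le L .
\end{equation}
We use two rules. Both satisfy $q\le\max_it_i$.

\smallskip\noindent{\bf The mixture rule} has one parameter $B>1$. With $0/0=1$, it is
\[
q=\frac{\sum_iw_it_i}{\sum_iw_i},\qquad r_i=1-\frac1B+\frac1B\,\frac{t_i}q .
\]
Equation \eqref{capital} is then solved explicitly. At a point with mark $x$, $w_i$ is
multiplied by $r_i(x)$. Over a time interval $V$ without points, it is multiplied by
$\exp[-B^{-1}\int_{V\times\X}t_i\,d\bM]$, and the vector $w$ is rescaled to have sum one.

\smallskip\noindent{\bf The truncated rule} lets each candidate have its own parameters
$B_i>1$ and $\theta_i>1$. Put $A_i=A(B_i,\theta_i)$ and
\[
R_i(\rho)=\Big[1+\frac{(\rho\wedge A_i)-1}{\theta_i}\Big]^{-\theta_i/B_i},
\qquad0\le\rho\le\infty .
\]
This function is bounded, continuous and nonincreasing. It equals $1$ at $\rho=1$ and
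$1-1/B_i$ for $\rho\ge A_i$. Given $x$, write $v_i=\sqrt{t_i(x)}$ and, now with
$y/0=\infty$ for all $y\ge0$,
\[
F_w(y)=\sum_iw_i\big[R_i(y/v_i)-1\big].
\]
Let $y$ be the smallest nonnegative number with $F_w(y)\le0$, so that $y\le\max_iv_i$.
We take $q(x)=y^2$ and $r_i(x)=R_i(y/v_i)$. Then \eqref{balance} holds because $F_w$ is
continuous.
\begin{lem}\label{ode}
For the truncated rule, \eqref{capital} has a unique solution. It is adapted and depends
measurably on the weights $\Delta_i$.
\end{lem}

\section{Histogram models when $M$ is deterministic}\label{S3}
In this section $\M$ is a finite or countable family of finite measurable partitions of
$\X$. The model $S_m$ consists of the nonnegative integrable functions that are constant
on each cell of $m$. If the sum in \eqref{kraft} equals $\Sigma<\infty$, the results
apply with $\Delta_m+\log\Sigma$ in place of $\Delta_m$.

\subsection{Risk bounds}
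\begin{thm}\label{upper}
For each $\eps>0$ there is a constant $C_\eps$, depending on $\eps$ only, with the
following property. In Problem~D or~P, for any family $\M$ and any weights satisfying
\eqref{kraft}, set
\[
U(s,z)=\inf_{m\in\M}\Big\{(1+\eps)\Psi\big(H^2(s,S_m),\Delta_m,z\big)+C_\eps|m|\Big\}.
\]
Then there is an estimator $\tilde s$ such that, for all $s$ and all $z>0$,
\[
\E_s\big[H^2(s,\tilde s)\big]\le U(s,0)\qquad\mbox{and}\qquad
\P_s\big[H^2(s,\tilde s)>U(s,z)\big]\le e^{-z}.
\]
\end{thm}
The estimator uses neither the size of the bias nor the level $z$. It is a theoretical
construction, obtained as a limit of the procedure of Section~\ref{S23} over growing
finite sets of step functions. The same argument gives small numerical constants.
\begin{prop}\label{numeric}
In Problem~P, for any family $\M$ and any weights satisfying \eqref{kraft}, some
estimator satisfies \eqref{linear} with $A=3$, $B=3$ and $C=9$.
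\end{prop}

\subsection{A matching lower bound}
We now take $\X=[0,1)$ and $dM=n\,dx$ in both problems.
\begin{thm}\label{lower}
Let $b>0$, $z\ge0$ and $0<\eps<1$. If $L\ge L_0(b,z,\eps)$ and $n\ge L^2$, one can find
step densities $t_1,\ldots,t_L$ with at most four pieces and a finite set $\mathcal S$
of step densities such that:

i) $\min_iH^2(s,t_i)\le b\log L$ for all $s\in\mathcal S$;

ii) in Problem~D as in Problem~P, for every estimator $\tilde s$, the quantity
\[
\max_{s\in\mathcal S}\P_s\Big[H^2(s,\tilde s)>(1-\eps)\Psi(b,1,z)\log L\Big]
\]
is at least $1-\eps$ if $z=0$, and is larger than $L^{-z}$ if $z>0$.
\end{thm}
Let $\M$ consist of the $L$ partitions on which the $t_i$ are built, with
$\Delta_m=\log L$. These are partitions into intervals, so Assumption~{\bf H} holds with
$\delta=1$. On $\mathcal S$, Theorem~\ref{upper} gives
\[
U(s,z\log L)\le(1+\eps)\Psi(b,1,z)\log L+4C_\eps .
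\]
The two theorems therefore match as $L\to\infty$, for the risk as well as for the
quantiles. This is a statement about the worst family: particular families, or wasteful
weights, may leave room for better bounds.

The proof also explains the variables in \eqref{constraints}. On one interval among
$e^\Delta$, the best candidate vanishes while the background has mass $\mu$. The count
$\nu$ observed there is not low enough to reveal this, so the estimator keeps the mass
$\mu$. The true mass $b$ of the interval lies on a thin set that cannot be located, and
the loss is $\mu+b$. The budget $z$ pays for a count larger than $b$, and for a spike of
mass $\zeta$ that has produced no point.

\subsection{The best constants in linear bounds}
\begin{cor}\label{constants}
Consider Problem~D or~P and let $A,B>0$.

i) If $B>1$ and $A>1+c_B$, there is $C=C(A,B)$ such that \eqref{linear} can be achieved
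for every family and all weights satisfying \eqref{kraft}.

ii) If $B\le1$, or if $B>1$ and $A<1+c_B$, there is no such $C$. This remains true if
one only considers finite families of partitions of $[0,1)$ into at most four intervals,
with $\Delta_m=\log|\M|$ and $dM=n\,dx$, $n\ge1$.
\end{cor}
\begin{proof}
For i), apply Theorem~\ref{upper} with $\eps$ so small that $B'=B/(1+\eps)>1$ and
$(1+\eps)(1+c_{B'})\le A$.

For ii), suppose that $C$ exists. Theorem~\ref{lower} with $z=0$ gives
$(1-\eps)^2\Psi(b,1,0)\le Ab+B+4C/\log L$ for large $L$. By homogeneity,
$\Psi(b,\Delta,0)\le Ab+B\Delta$ for all $b,\Delta>0$. Taking $0<b<1$ and
$\Delta=K(b,1)$, we deduce from Lemma~\ref{dual} that
\[
1\le(A-1)b+BK(b,1).
\]
Letting $b\to1$ shows that $A\ge2$. We may thus choose $b=e^{-(A-1)/B}$, for which the
right-hand side equals $B(1-b)$. Hence $B>1$ and $e^{-(A-1)/B}\le1-1/B$, that is,
$A\ge1+c_B$.
\end{proof}
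Neither end of the curve can be reached. The value $B=1$ of progressive mixtures is
incompatible with any finite $A$, and $A$ must grow like $\log[1/(B-1)]$ as $B$
decreases to $1$. At the other end, $A=2+\eps$ requires $B\ge(1+o(1))/(2\eps)$ as
$\eps\to0$.

\section{Fixed candidates and counting processes on the line}\label{S4}
For finitely many fixed functions, the curve \eqref{curve} is attained exactly.
\begin{thm}\label{mixture}
In Problem~D, P or~C, let $t_1,\ldots,t_L$ be nonnegative and integrable, and let
$\sum_ie^{-\Delta_i}\le1$. The estimator given by the mixture rule with parameter $B>1$
satisfies, for all $s$,
\[
\E_s\big[H^2(s,\tilde s)\big]\le\min_{i}\Big\{\Big(1+B\log\frac B{B-1}\Big)
\E_s\big[H^2(s,t_i)\big]+B\Delta_i\Big\}.
\]
\end{thm}
In Problem~D, when the $t_i$ are probability densities, the vector $w$ does not move
between the points. The estimator is then the density
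$\tilde s=n^{-1}\sum_{j=0}^{n-1}q_j$, where
\[
q_j=\sum_iw_{i,j}t_i,\qquad
w_{i,j}=w_{i,j-1}\Big[1-\frac1B+\frac1B\,\frac{t_i(X_j)}{q_{j-1}(X_j)}\Big].
\]
Its coefficients are computed in $O(nL)$ operations.

Since Theorem~\ref{lower} is stated for fixed candidates, it shows that
Theorem~\ref{mixture} is optimal in Problems~D and~P. The same holds in Problem~C,
already for i.i.d.\ survival times censored at time $1$. There $s$ is the hazard rate on
$[0,1)$ and $Y(x)$ is the number of individuals at risk.
\begin{prop}\label{hazard}
Let $b>0$ and $0<\eps<1$. For $L$ large enough, there are a sample size and bounded
hazard rates $t_1,\ldots,t_L$ on $[0,1)$ such that every estimator satisfies
\[
\E_s\big[H^2(s,\tilde s)\big]\ge(1-\eps)\Psi(b,1,0)\log L
\]
for some bounded hazard rate $s$ with $\min_i\E_s[H^2(s,t_i)]\le b\log L$.
\end{prop}
The computation in the proof of Corollary~\ref{constants} now yields an equivalence. In
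each of the three problems, the bound $\min_i\{A\,\E_s[H^2(s,t_i)]+B\Delta_i\}$ can be
guaranteed for all finite families if and only if $B>1$ and $A\ge1+c_B$.

\section{A general exponential inequality}\label{S5}
The next result holds simultaneously for different parameters. This is what allows one
estimator to follow all the tangent planes of $\Psi$.
\begin{thm}\label{main}
In Problem~D, P or~C, let $t_1,\ldots,t_L$ be nonnegative and integrable, let
$\sum_ie^{-\Delta_i}\le1$ and let $B_i,\theta_i>1$. The estimator given by the truncated
rule satisfies, for all $s$ and $i$,
\[
\E_s\exp\Big[\frac{H^2(s,\tilde s)-A(B_i,\theta_i)H^2(s,t_i)-B_i\Delta_i}{\theta_i}\Big]
\le1 .
\]
\end{thm}
For instance, if $B_i=\theta_i=2$ for all $i$, then for each $i$ and $z>0$,
$H^2(s,\tilde s)\le3H^2(s,t_i)+2(\Delta_i+z)$ with probability at least $1-e^{-z}$.
\begin{proof}
Fix $i$ and drop it from the notation. At a given $(u,x)$, let $a=\sqrt s$, $y=\sqrt q$,
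$v=\sqrt t$, $\rho=(y/v)\wedge A$ and $h=1+(\rho-1)/\theta$, so that $r=h^{-\theta/B}$.
We claim that
\begin{equation}\label{point}
(a-y)^2-A(a-v)^2\le(1-\rho)a^2-B(r-1)y^2 .
\end{equation}
Equivalently, $G\le A(a-v)^2$, where
\[
G=\rho a^2-2ay+\big[1+B(r-1)\big]y^2 .
\]
If $\rho=A$, then $y\ge Av$ and $r=1-1/B$, so that $G\le Aa^2-2Aav\le A(a-v)^2$. If
$\rho=0$, then $y=0$ and $G=0$. If $0<\rho<A$, then $y=\rho v$. The inequality
$\xi^{1/p}\le1+(\xi-1)/p$, valid for $\xi>0$ and $p\ge1$, gives first
$h\ge\rho^{1/\theta}$ and then
\[
r\le\rho^{-1/B}\le1+(\rho^{-1}-1)/B .
\]
Therefore $G\le\rho a^2-2ay+y^2/\rho=\rho(a-v)^2\le A(a-v)^2$. This proves
\eqref{point}.

Let $Z$ be the integral of the left-hand side of \eqref{point} with respect to $\bM$.
Since $1-\rho=-\theta(h-1)$ and $-B\log r=\theta\log h$, \eqref{point} and
\eqref{growth} imply that
\[
\frac{Z-B\Delta}\theta\le\int\log h\,d\bN-\int(h-1)s\,d\bM .
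\]
The function $h$ is predictable and lies between $1-1/\theta>0$ and $1+(A-1)/\theta$. By
\eqref{expo}, $\E_s\exp[(Z-B\Delta)/\theta]\le1$. We conclude with \eqref{batch} and
Jensen's inequality for $\overline\E$.
\end{proof}

\section{Proofs}\label{S6}
\subsection{Proof of Lemma~\ref{dual}}
Monotonicity, homogeneity and the lower bound are immediate from the definition. As an
infimum of linear functions, $\Psi$ is upper semicontinuous. If $\xi_k\to\xi$ in
$\R_+^3$ and $0<\kappa<1$, then $\xi_k\ge\kappa\xi$ coordinatewise for large $k$, whence
$\Psi(\xi_k)\ge\kappa\Psi(\xi)$. Thus $\Psi$ is continuous.

Let $b,\Delta,z>0$. Since $K$ is jointly convex, maximizing $b+\mu+\zeta$ under
\eqref{constraints} is a convex program. Both constraints are strict at $\mu=\nu=b$,
$\zeta=0$. By Lagrange duality, its value is
\[
\inf_{B,\theta\ge0}\ \sup_{\mu,\nu>0,\ \zeta\ge0}
\Big\{b+\mu+\zeta+B\big[\Delta-K(\nu,\mu)\big]+\theta\big[z-K(\nu,b)-\zeta\big]\Big\}.
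\]
The supremum over $\zeta$ is infinite unless $\theta\ge1$, in which case it is reached
at $0$. The supremum of $\mu-BK(\nu,\mu)$ over $\mu$ is infinite unless $B>1$, in which
case it is reached at $\mu=\nu B/(B-1)$ and equals $c_B\nu$. Finally,
\[
\sup_{\nu>0}\big\{c_B\nu-\theta K(\nu,b)\big\}=\theta b\big(e^{c_B/\theta}-1\big).
\]
The inner supremum is therefore $A(B,\theta)b+B\Delta+\theta z$, and by continuity the
value $\theta=1$ may be left out of the infimum.

If $z=0$, the constraints force $\nu=b$ and $\zeta=0$. The same argument, with the
single variable $\mu$, gives the value
$\inf_{B>1}\{(1+c_B)b+B\Delta\}=\Psi(b,\Delta,0)$.\qed

\subsection{Proof of Lemma~\ref{ode}}
Between two points of $\bN$, \eqref{capital} is the differential system
\begin{equation}\label{system}
\frac d{du}\log w_i=-\int_\X(r_i-1)q\,dM_u,\qquad1\le i\le L .
\end{equation}
Below, $c$ and $C$ depend only on the parameters $B_i,\theta_i$. Fix $x$ with
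$\bar v=\max_iv_i>0$; otherwise $q(x)=0$. Since $R_i'\le-1/B_i$ on $[0,1]$, the function
$F_w$ decreases on $[0,\bar v]$ at rate at least $c\min_iw_i/\bar v$. Let $y<y'$ be the
values produced by two vectors $w$ and $w'$. Then $F_w(y)\le0=F_{w'}(y')$, so that
\[
c\,\big(\min_iw_i'\big)\frac{y'-y}{\bar v}\le F_{w'}(y)\le F_{w'}(y)-F_w(y)
\le C\sum_i|w_i-w_i'| .
\]
Moreover $R_i$ and $\rho R_i'(\rho)$ are bounded, so $y\mapsto y^2[R_i(y/v_i)-1]$ is
$C\bar v$-Lipschitz on $[0,\bar v]$. It follows that $(r_i-1)q/\bar v^2$ is bounded, and
is locally Lipschitz in $w\in(0,\infty)^L$, uniformly in $x$. As
$\int\max_it_i\,d\bM<\infty$ a.s., Carath\'eodory's theorem gives a unique global
solution of \eqref{system}. It is obtained by Picard iteration, hence it is adapted and
measurable in the initial condition. We restart it at each of the finitely many points
of $\bN$.\qed

\subsection{Proof of Theorem~\ref{mixture}}
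Write $c=c_B$ and $A=1+c$, fix $i$, and let $a=\sqrt s$, $y=\sqrt q$, $v=\sqrt{t_i}$ and
$r=r_i$. It is enough to prove that
\begin{equation}\label{point2}
(a-y)^2-A(a-v)^2\le B\big[a^2\log r-(r-1)y^2\big].
\end{equation}
Indeed, $\log r\ge\log(1-1/B)$ and $B(r-1)q=t_i-q$ is integrable. By \eqref{comp} and
\eqref{growth}, the integral of the right-hand side with respect to $\bM$ has
expectation at most $B\Delta_i$, and \eqref{batch} gives the theorem.

If $y=0$, then $v=0$ and $r=1$, and \eqref{point2} is clear. Otherwise we may assume by
homogeneity that $y=1$. With $\varphi=B\log[1+(v^2-1)/B]$, inequality \eqref{point2}
becomes
\[
(c+\varphi)a^2-2(Av-1)a+cv^2\ge0 .
\]
Since $\varphi\ge-c$, this holds when $Av\le1$. When $Av>1$, put $\xi=1/v-1\in(-1,c)$.
The discriminant is nonpositive if and only if
\begin{equation}\label{disc}
(c-\xi)^2\le c(c+\varphi),\qquad\mbox{that is,}\qquad\varphi\ge-2\xi+\xi^2/c .
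\end{equation}
Bernoulli's inequality gives $\varphi\ge\log v^2=-2\log(1+\xi)$. We distinguish three
cases.
\begin{itemize}
\item If $\xi\le0$, then $-2\log(1+\xi)\ge-2\xi+\xi^2$, and \eqref{disc} follows from
$c>1$.
\item If $0\le\xi\le c-1$, we use $2\log p\le p-1/p$ for $p\ge1$. This gives
$-2\log(1+\xi)\ge-2\xi+\xi^2/(1+\xi)$, and \eqref{disc} follows from $1+\xi\le c$.
\item If $c-1\le\xi<c$, then $v<1$. As $\varphi$ is a concave function of $v^2$, equal
to $-c$ at $0$ and to $0$ at $1$, we have $c+\varphi\ge cv^2$. Moreover
$(c-\xi)(1+\xi)=c+\xi(c-1-\xi)\le c$, so that $0<c-\xi\le cv$. This again gives
\eqref{disc}.\qed
\end{itemize}

\subsection{Histogram models}
\subsubsection{From finite to countable families}
\begin{lem}\label{compact}
Consider Problem~D or~P. For $i\ge1$, let $\Phi_i$ be either the identity or a function
$\xi\mapsto e^{\xi/\theta}$ with $\theta>0$, and let $V_i(s)<\infty$. Suppose that for
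each $k$ some estimator $\tilde s_k$, possibly randomized, satisfies
\[
\E_s\big[\Phi_i\big(H^2(s,\tilde s_k)\big)\big]\le V_i(s)
\quad\mbox{for all $s$ and all }i\le k .
\]
Then one nonrandomized estimator satisfies these inequalities for all $s$ and all $i$.
\end{lem}
\begin{proof}
The left-hand sides are convex in $\sqrt{\tilde s_k}$. We may therefore remove the
randomization by taking the conditional expectation of $\sqrt{\tilde s_k}$ given the
data. Choose a parameter $s_0$ which is positive everywhere, so that
$\P_s\ll\P_{s_0}$ for all $s$. The inequality for $i=1$ and $s=s_0$ shows that
$(\sqrt{\tilde s_k})$ is bounded in $\mathbb L_2(\P_{s_0}\otimes M)$. By weak
compactness and Mazur's lemma, some convex combinations $g_k$ of the functions
$\sqrt{\tilde s_j}$, $j\ge k$, converge in norm to a limit $g\ge0$. Along a subsequence,
$g_k\to g$ in $\mathbb L_2(M)$ almost surely under $\P_{s_0}$, hence under every $\P_s$.
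Convexity and Fatou's lemma show that $g^2$ has the required property.
\end{proof}

\subsubsection{Proof of Theorem~\ref{upper}}
{\em Step 1: choice of the parameters.} At each point of the simplex $b+\Delta+z=1$,
there are $B,\theta>1$ and $A>A(B,\theta)$ with
$Ab+B\Delta+\theta z<(1+\eps)\Psi(b,\Delta,z)$. By Lemma~\ref{dual} this inequality
persists in a neighbourhood. Compactness and homogeneity provide triples
$(A_j,B_j,\theta_j)$, $1\le j\le J$, with $A_j>A(B_j,\theta_j)$ and
\begin{equation}\label{cover}
\min_{j\le J}\{A_jb+B_j\Delta+\theta_jz\}\le(1+\eps)\Psi(b,\Delta,z)
\quad\mbox{on }\R_+^3 .
\end{equation}
Choose $\alpha\in(0,1)$ so small that, for all $j$ and all $0<\tau\le\alpha$, the numbers
$(1-\tau)B_j$ and $(1-\tau)\theta_j$ exceed $1$ and
\begin{equation}\label{slack}
A\big((1-\tau)B_j,(1-\tau)\theta_j\big)\le A_j-\alpha .
\end{equation}
All these choices depend on $\eps$ only.

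{\em Step 2: splitting the data.} We write $N=N'+N''$, where $N'$ and $N''$ are
independent and have reference measures $\tau M$ and $(1-\tau)M$. In Problem~P we use
thinning, with $\tau=\alpha$. In Problem~D with $n<1/\alpha$, the estimator $0$ has loss
$n<1/\alpha$ and proves the theorem. For larger $n$, $N'$ is made of the first
$\lfloor\alpha n\rfloor$ observations, so that $\alpha/2\le\tau\le\alpha$. We set
$\gamma=\tau/(1212\max_jB_j)$.

{\em Step 3: the candidates.} Let $m^*=\{I\in m\,|\,0<M(I)<\infty\}$. The candidates are
indexed by $i=(j,m,k)$, where $k=(k_I)_{I\in m^*}$ is a vector of nonnegative integers.
We define
\begin{align*}
t_i&=\sum_{I\in m^*}\frac{k_I^2}{M(I)}\ind_I,\\
\Delta_i&=\log J+\Delta_m+|m|\log\big(1+\sqrt{\pi/\gamma}\big)
+\gamma\sum_{I\in m^*}\Big(k_I-\sqrt{N'(I)/\tau}\Big)^2 .
\end{align*}
Since $\sum_{l\in\mathbb Z}e^{-\gamma(l-\xi)^2}\le1+\sqrt{\pi/\gamma}$ for all $\xi$, we
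have $\sum_ie^{-\Delta_i}\le1$.

Conditionally on $N'$, apply Theorem~\ref{main} to $N''$ and to a finite set of indices,
candidate $i$ having the parameters $(1-\tau)B_j$ and $(1-\tau)\theta_j$. The loss
attached to $N''$ is $(1-\tau)H^2$, so the factor $1-\tau$ cancels. Using \eqref{slack}
and integrating over $N'$, we get for these indices
\begin{equation}\label{each}
\E_s\exp\Big[\frac{H^2(s,\tilde s)}{\theta_j}\Big]\le
\E_s\exp\Big[\frac{(A_j-\alpha)H^2(s,t_i)+B_j\Delta_i}{\theta_j}\Big].
\end{equation}
The right-hand side is finite, because $\Delta_i$ is bounded by an affine function of
$N'(\X)$. By Lemma~\ref{compact}, one estimator $\tilde s$ satisfies \eqref{each} for
all $i$ and $s$.

{\em Step 4: the bound for a given model.} Fix $s$, $m$ and $j$. Put $b=H^2(s,S_m)$ and,
for $I\in m^*$,
\[
s_I=\int_Is\,dM,\qquad a_I=M(I)^{-1/2}\int_I\sqrt s\,dM\in\big[0,\sqrt{s_I}\big].
\]
Projecting $\sqrt s$ in $\mathbb L_2(M)$, we see that
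\[
b=\int s\,dM-\sum_{I\in m^*}a_I^2\ge\sum_{I\in m^*}\big(\sqrt{s_I}-a_I\big)^2,
\qquad H^2(s,t_i)=b+\sum_{I\in m^*}(k_I-a_I)^2 .
\]
Let $k_I$ be an integer nearest to $a_I$. Then $H^2(s,t_i)\le b+|m|/4$ and
\begin{equation}\label{pilot}
\sum_{I\in m^*}\Big(k_I-\sqrt{N'(I)/\tau}\Big)^2\le3\Big[\frac{|m|}4+b+\frac{\chi^2}\tau\Big],
\end{equation}
where $\chi^2=\sum_{I\in m^*}\big(\sqrt{N'(I)}-\sqrt{\tau s_I}\big)^2$. Theorems~7 and~8
of Baraud and Birg\'e (2009) imply, for independent Poisson counts and for multinomial
counts respectively, that
\[
\P_s\big[\chi^2\ge8|m|+202\xi\big]\le e^{-\xi}\quad\mbox{for all }\xi>0 .
\]
Consequently $\E_s\exp(\chi^2/404)\le2e^{|m|/50}\le e^{|m|}$.

Since $3B_j\gamma\le\tau/404\le\alpha$, \eqref{pilot} shows that
\[
(A_j-\alpha)H^2(s,t_i)+B_j\Delta_i\le A_jb+B_j\Delta_m+C|m|+\chi^2/404,
\]
where $C$ depends on $\eps$ only. As $\theta_j>1$, we deduce from \eqref{each} that
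\[
\theta_j\log\E_s\exp\big[H^2(s,\tilde s)/\theta_j\big]\le A_jb+B_j\Delta_m+C_\eps|m|,
\]
with $C_\eps=C+\max_j\theta_j$. By Jensen's inequality, the right-hand side bounds the
risk. By Markov's inequality, the loss exceeds it by more than $\theta_jz$ with
probability at most $e^{-z}$. It remains to choose $j$ according to \eqref{cover} and to
take the infimum over $m$.\qed

\subsubsection{Proof of Proposition~\ref{numeric}}
We repeat Steps~2 to~4 with $J=1$, $\tau=1/3$ and $\gamma=1/15$, using
Theorem~\ref{mixture} with $B=2$ instead of Theorem~\ref{main}. With
Lemma~\ref{compact}, this gives an estimator such that, for all $i$,
\[
\E_s\big[H^2(s,\tilde s)\big]\le(1+2\log2)H^2(s,t_i)+3\,\E_s[\Delta_i].
\]
We have $\E_s[\chi^2]\le|m|$, because $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ for $y>0$. By
\eqref{pilot}, the risk is at most
\[
2.39\Big(b+\frac{|m|}4\Big)+3\Delta_m+3|m|\log\big(1+\sqrt{15\pi}\big)
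+0.6\Big(b+\frac{13|m|}4\Big),
\]
which is bounded by $2.99\,b+3\Delta_m+8.8\,|m|$.\qed

\subsection{Lower bounds}
\subsubsection{Proof of Theorem~\ref{lower}}
Let $\ell=\log L$ and $\psi=(1-\eps)\Psi(b,1,z)$. Take a nearly optimal point in
Lemma~\ref{dual} and multiply it by some $\kappa<1$ close to $1$. Since $K$ is
homogeneous, we obtain $\mu,\nu>0$ and $\zeta\ge0$ such that, with $\beta=\kappa b$,
\begin{equation}\label{choice}
K(\nu,\mu)\le\kappa,\qquad K(\nu,\beta)+\zeta\le\kappa z,\qquad\beta+\mu+\zeta>\psi .
\end{equation}
When $z=0$, this means that $\nu=\beta$ and $\zeta=0$. All limits below are taken as
$L\to\infty$. They are uniform in $n\ge L^2$, in the index $i$ and in the estimator.

{\em Step 1: the densities.} For large $L$, there are $L$ disjoint intervals
$I_1,\ldots,I_L$ in $[0,1)$, each of them the union of two adjacent intervals $I_i'$ and
$I_i''$ with $M(I_i')=\mu\ell$ and $M(I_i'')=1$. For fixed $x,y\ge0$, let $f_{i,x,y}$ be
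the probability density which is constant on each of the sets $I_i'$, $I_i''$ and
$I_i^c$, and satisfies
\[
\int_{I_i'}f_{i,x,y}\,dM=x\ell,\qquad\int_{I_i''}f_{i,x,y}\,dM=y\ell .
\]
Its value on $I_i^c$ is
\begin{equation}\label{level}
\frac{n-(x+y)\ell}{n-\mu\ell-1}=1+\big(\mu-x-y+o(1)\big)\frac\ell n .
\end{equation}
The candidates are $t_i=f_{i,0,\zeta}$.

Cut $I_i'$ into $D=\lceil L^{z+1}\rceil$ equal blocks, and each block into $L$ equal
intervals. For $\omega\in\{1,\ldots,L\}^D$, let $s_{i,\omega}$ be obtained from
$f_{i,\beta,\zeta}$ by spreading the mass of the $d$th block uniformly on its
$\omega_d$th interval, for each $d$. Let $\mathcal S$ be the set of all the
$s_{i,\omega}$. By \eqref{level},
\[
H^2(s_{i,\omega},t_i)=\beta\ell+O(\ell^2/n)\le b\ell
\]
for large $L$, which is i). Moreover
\begin{equation}\label{far}
\begin{split}
\int_{I_i}\big(\sqrt{s_{i,\omega}}-1\big)^2dM
&=\Big(\beta+\mu-2\sqrt{\beta\mu/L}\Big)\ell+\big(\sqrt{\zeta\ell}-1\big)^2\\
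&=\big(\beta+\mu+\zeta+o(1)\big)\ell,
\end{split}
\end{equation}
while the same integral over $I_i^c$ is $O(\ell^2/n)$.

{\em Step 2: an estimator can only succeed for a few indices at once.} Consider the
events
\[
E_i=\Big\{\min_\omega H^2(s_{i,\omega},\tilde s)\le\psi\ell\Big\}.
\]
By \eqref{far}, the last inequality of \eqref{choice} and the triangle inequality, there
are constants $c,C>0$, depending only on $\psi$ and $\beta+\mu+\zeta$, such that for
large $L$, on $E_i$,
\[
\int_{I_i}\big(\sqrt{\tilde s}-1\big)^2dM\ge c\ell\qquad\mbox{and}\qquad
H^2(1,\tilde s)\le C\ell .
\]
The $I_i$ being disjoint, at most $C/c$ of the events $E_i$ can occur together. If $P_0$
is the law of the data under the uniform density, there is thus an index $i$ with
\begin{equation}\label{rare}
P_0(E_i)\le\frac C{cL}.
\end{equation}
We fix this index.

{\em Step 3: two changes of measure.} Let $Q$ and $P$ be the laws of the data under
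$f_{i,\nu,0}$ and $f_{i,\beta,\zeta}$. All our densities have the same total mass, so in
both problems a likelihood ratio is the product, over the observed points, of the ratios
of the densities. Under $Q$, we have $N(I_i'')=0$, while $N(I_i')/\ell\to\nu$ and
$N(I_i^c)/n\to1$ in probability by Chebyshev's inequality. In view of \eqref{level}, the
following limits hold in $Q$-probability:
\[
\frac1\ell\log\frac{dQ}{dP_0}\to K(\nu,\mu),\qquad
\frac1\ell\log\frac{dQ}{dP}\to K(\nu,\beta)+\zeta .
\]
Let $\kappa'=(1+\kappa)/2<1$. The first limit, \eqref{choice} and \eqref{rare} give
\[
Q(E_i)\le L^{\kappa'}P_0(E_i)+o(1)=o(1).
\]
If $z>0$, the second limit gives $Q(E_i^c)\le L^{\kappa'z}P(E_i^c)+o(1)$. If $z=0$, then
$P=Q$. In both cases,
\begin{equation}\label{likely}
P(E_i^c)\ge\big(1-o(1)\big)L^{-\kappa'z}.
\end{equation}

{\em Step 4: the thin set is invisible.} Let $\overline P$ be the average over $\omega$
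of the laws of the data under $s_{i,\omega}$. Replace each point of $I_i'$ by the label
of its block. These coarsened data have the same law under $P$ and under every
$s_{i,\omega}$. Suppose that no block contains two points. Then, given the coarsened
data, the points are independent and uniform in their blocks under $\overline P$ as
under $P$, because the $\omega_d$ are independent and uniform.

The total variation distance between $P$ and $\overline P$ is therefore at most the
probability that some block contains two points or more. This is bounded by
$D(\beta\ell/D)^2=o(L^{-z})$. Hence \eqref{likely} holds for $\overline P$, and
consequently for the law of the data under at least one $s_{i,\omega}$. On $E_i^c$ we
have $H^2(s_{i,\omega},\tilde s)>\psi\ell$. Since $\kappa'<1$, this proves ii).\qed

\subsubsection{Proof of Proposition~\ref{hazard}}
Apply Theorem~\ref{lower} to Problem~P with $z=0$, $n=L^2$ and $\eps/3$ in place of
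$\eps$. For a sample of size $n'$, multiply the candidates and the elements of
$\mathcal S$ by $n/n'$ and regard them as hazard rates. The data reduce to $N$, since
$Y(x)=n'-N([0,x))$. The squared distance between the rescaled versions of two functions
$s$ and $t$ is
\[
n\int_0^1\big(\sqrt s-\sqrt t\big)^2\,\frac Y{n'}\,dx,\qquad\mbox{where}\quad
1-\frac{N(\X)}{n'}\le\frac Y{n'}\le1 .
\]
The upper bound on $Y/n'$ and part i) of Theorem~\ref{lower} give the condition on the
bias.

Each individual independently contributes at most one point to $N$, with sub-probability
density $(n/n')s(x)\exp[-(n/n')\int_0^xs]$. As $n'\to\infty$, the law of $N$ therefore
converges in total variation to that of a Poisson process with intensity $ns$, and
$N(\X)/n'\to0$ in probability. Since $\mathcal S$ is finite, part ii) of
Theorem~\ref{lower} shows that the maximal risk of any estimator is at least
$[(1-\eps/3)^2-o(1)]\Psi(b,1,0)\log L$, with a term $o(1)$ that does not depend on the
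estimator. It suffices to take $n'$ large.\qed

\section*{References}
{\small\setlength{\parskip}{1mm}\setlength{\parindent}{0mm}

ANDERSEN, P.K., BORGAN, \O., GILL, R.D.\ and KEIDING, N. (1993). {\it Statistical Models
Based on Counting Processes}. Springer, New York.

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks.
{\it Probab.\ Theory Related Fields} {\bf 151}, 353--401.

BARAUD, Y.\ and BIRG\'E, L. (2009). Estimating the intensity of a random measure by
histogram type estimators. {\it Probab.\ Theory Related Fields} {\bf 143}, 239--284.
Theorem numbers and constants refer to the arXiv version of August 2006.

BARAUD, Y.\ and BIRG\'E, L. (2018). Rho-estimators revisited: general theory and
applications. {\it Ann.\ Statist.} {\bf 46}, 3767--3804.

BARAUD, Y., BIRG\'E, L.\ and SART, M. (2017). A new method for estimation and model
selection: $\rho$-estimation. {\it Invent.\ Math.} {\bf 207}, 425--517.

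BARRON, A.R. (1987). Are Bayes rules consistent in information? In {\it Open Problems in
Communication and Computation}, 85--91. Springer, New York.

BIRG\'E, L. (2006). Model selection via testing: an alternative to (penalized) maximum
likelihood estimators. {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 42},
273--325.

BIRG\'E, L. (2007). Model selection for Poisson processes. In {\it Asymptotics:
Particles, Processes and Inverse Problems}, IMS Lecture Notes Monogr.\ Ser.\ {\bf 55},
32--64.

BOUSQUET, O., KANE, D.\ and MORAN, S. (2019). The optimal approximation factor in
density estimation. {\it Conference on Learning Theory}. arXiv:1902.05876.

BR\'EMAUD, P. (1981). {\it Point Processes and Queues: Martingale Dynamics}. Springer,
New York.

CATONI, O. (2004). {\it Statistical Learning Theory and Stochastic Optimization}.
Lecture Notes in Math.\ {\bf 1851}. Springer, Berlin.

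CHERNOV, A.\ and VOVK, V. (2009). Prediction with expert evaluators' advice.
{\it Algorithmic Learning Theory}.

LECU\'E, G. (2006). Lower bounds and aggregation in density estimation.
{\it J.\ Mach.\ Learn.\ Res.} {\bf 7}, 971--981.

MODAK, E., BALAKRISHNAN, S.\ and SURESH, A.T. (2025). On robust hypothesis testing with
respect to the Hellinger distance. arXiv:2510.16750.

NEWTON, M.A. (2002). On a nonparametric recursive estimator of the mixing distribution.
{\it Sankhy\=a Ser.~A} {\bf 64}, 306--322.

ORSEAU, L., LATTIMORE, T.\ and LEGG, S. (2017). Soft-Bayes: Prod for mixtures of experts
with log-loss. {\it Algorithmic Learning Theory}.

SART, M. (2021). Estimating a density, a hazard rate, and a transition intensity via the
$\rho$-estimation method. {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 57},
195--249.

SMITH, A.F.M.\ and MAKOV, U.E. (1978). A quasi-Bayes sequential procedure for mixtures.
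{\it J.\ Roy.\ Statist.\ Soc.\ Ser.~B} {\bf 40}, 106--112.

VOVK, V., TAKEMURA, A.\ and SHAFER, G. (2005). Defensive forecasting. {\it Tenth
International Workshop on Artificial Intelligence and Statistics}.

YANG, Y. (2000). Mixing strategies for density estimation. {\it Ann.\ Statist.}
{\bf 28}, 75--87.

}
\end{document}
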